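# Nested Subspace Alignment for Multi-Task Learning: The Exact Cost of Task Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), one model minimizes a weighted sum of losses, and a task of large scale can hide the others from the optimizer. Gradient manipulation is meant to remove this dominance, yet its guarantees either abandon the prescribed weights or deteriorate as the weights spread apart. In this work, we determine the cost of reaching the optimum with prescribed weights, for every weight vector. We consider convex tasks that may overlap and conflict, and whose unweighted partial sums have condition number at most $\kappa$ on the spans of their gradients. Let $W$ be the ratio of the extreme weights, and let $\tau$ be the number of weight levels separated by factors larger than $\kappa$. For $\kappa\ge10^4$ and accuracy $\varepsilon\le1/\kappa$, the optimal number of rounds of gradient computation is
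$$\Theta\Big(\sqrt{\kappa\min\{\kappa,W\}}\;\big(\tau\log\kappa+\log\tfrac1\varepsilon\big)\Big).$$
Since $\tau$ is at most the number of tasks, the cost stays bounded however strong the dominance is. Our method, Nested-MTL, uses at most as many backward passes per round as there are tasks. The lower bound covers all randomized first-order methods. As a consequence, individual task gradients save at most a constant factor over the gradient of the weighted loss when $W=O(\kappa)$. Beyond this threshold, the saving is unbounded and grows exponentially with $\tau$.

## 1. Introduction

A multi-task model is usually trained on a weighted sum of task losses, where the weights express the desired trade-off. When the weighted losses differ greatly in scale, the heaviest task dictates the step size and the light tasks barely move.

Senushkin et al. [1] proposed to view this problem through the condition number of the system of task gradients. Their method, Aligned-MTL, pursues two goals: removing dominance, and converging to the optimum for the prescribed weights. However, the decrease per step in their proof is proportional to the inverse squared condition number of the *unaligned* gradients. The guarantee therefore still degrades with dominance. Meanwhile, empirical studies [2, 3] found that plain optimization of a weighted sum, or *scalarization*, often matches specialized methods.

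This leaves two questions. Can the prescribed optimum be reached at a cost that no amount of dominance can blow up? And when do individual task gradients help to reach it?

In this work, we answer both for convex tasks with a finite condition number. We present Nested-MTL, which aligns the gradients along the nested subspaces spanned by the heaviest tasks. It is never given these subspaces, and it only forms linear combinations of gradients. For $T$ tasks and arbitrary weights, it needs $O(\kappa(T\log\kappa+\log\frac1\varepsilon))$ rounds (Theorem 1).

We then show that, for each weight vector, either Nested-MTL or accelerated scalarization is optimal up to an absolute constant (Theorem 2). Scalarization stops being optimal once the weight ratio exceeds the condition number by more than a constant factor (Corollary 2).

## 2. Related Work

Gradient manipulation methods include PCGrad [4], CAGrad [5], Nash-MTL [6] and Aligned-MTL [1]. Hu et al. [7] give a recent unified analysis of convergence to Pareto stationarity. These guarantees concern either an unspecified Pareto-stationary point or a small gradient of the weighted loss. Neither locates the prescribed optimum uniformly in the weights.

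The closest work is that of Kelner et al. [8], who minimize a sum of components of different scales acting on *mutually orthogonal* subspaces. Given only the gradient of the sum, the cost is the product of the square roots of the condition numbers, up to logarithms of the scale ratios. They note that separate access to the components turns this product into a sum. In their setting the tasks can be solved one at a time, and the optimum does not depend on the weights. Our tasks share directions and disagree on them. Theorem 3 is a version of their lower bound, which we prove in our model for comparison. The new results are Theorems 1 and 2.

With two tasks, a quadratic heavy task and an infinite weight ratio, our problem becomes minimization under affine constraints. Its complexity was determined by Salim et al. [9], building on Scaman et al. [10]. Our hard instance adapts their alternation between two operators to finite weights and extends it to many levels. Widely separated weights also arise in least squares, in the layered problems of Vavasis and Ye [11] and the iterative method of Bobrovnikova and Vavasis [12], whose guarantee concerns attainable accuracy under roundoff.

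Several of our tools are known. Projecting light tasks away from heavy ones is standard in task-priority control [13]. Sums of nested projectors and redundant variables come from multilevel preconditioning [14, 15]. Lemma 1 is a weighted Hardy inequality [16]. The inner loop combines optimistic acceleration [17] with gradient tracking, which has been used to obtain optimal rates in decentralized optimization [18]. Lemma 6 follows the idea of reducing adaptive queries to block Krylov queries [19].

## 3. Multi-Task Learning

### 3.1. Notation

There are $T$ convex differentiable losses $\mathcal L_i$ on $\mathbb R^n$, with weights $w_1\ge\dots\ge w_T>0$. Known differences in the scales of the losses may be moved into the weights. The objective is
$$\mathcal L_0=\sum_{i=1}^Tw_i\mathcal L_i .$$
We write $S_k=\mathcal L_1+\dots+\mathcal L_k$ for the *unweighted* sum of the $k$ heaviest tasks, and
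$$U_k=\operatorname{span}\{\nabla\mathcal L_i(\theta): i\le k,\ \theta\in\mathbb R^n\},\qquad U_0=\{0\}.$$
Let $Q_k$ be the orthogonal projector onto $U_k$, and let $P_k=I-Q_k$. Then $S_k(\theta)=S_k(Q_k\theta)$.

A *pass* returns the value and gradient of $\sum_i\alpha_i\mathcal L_i$ at a point $\theta$, where the method chooses $\alpha\in\mathbb R^T$ and $\theta$. A *round* is a batch of passes, all chosen before any of them is answered. One step of Aligned-MTL is a round of $T$ passes. A *scalarization method* always uses $\alpha=w$ and is otherwise arbitrary.

### 3.2. Challenges

Under strong dominance, $\mathcal L_0$ can be nearly minimal while a light task is still untrained. We therefore measure the error by the distance to the optimum.

Two numbers describe the dominance. The first is $W=w_1/w_T$. For the second, given $\kappa\ge2$, set $i_1=1$ and let $i_{\ell+1}$ be the first index with $w_{i_{\ell+1}}<w_{i_\ell}/\kappa$. The number $\tau\le T$ of indices obtained is the number of *levels*. Thus $\tau=1$ exactly when $W\le\kappa$.

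## 4. Stability

### 4.1. Condition Number

**Definition 1.** The tasks have *condition number at most $\kappa$* if there are $0<\Lambda_1\le\dots\le\Lambda_T$ such that each $S_k$ is $\Lambda_k$-smooth and is $(\Lambda_k/\kappa)$-strongly convex on $U_k$.

Only the order of the weights enters this definition. The tasks need not have a common minimizer.

**Remark.** Suppose $\mathcal L_i(\theta)=\ell_i(A_i\theta)$, where $\ell_i$ is $1$-smooth and $(1/\kappa_0)$-strongly convex. Then one may take
$$\kappa=\kappa_0\max_k\operatorname{cond}\big([A_1^\top,\dots,A_k^\top]\big)^2,$$
where $\operatorname{cond}$ is the ratio of the extreme nonzero singular values. If each $A_i$ is a single unit row, these matrices consist of normalized task gradients, up to sign. Definition 1 is thus a weight-free counterpart of the criterion in [1].

Training starts at $0$, and we assume $\|\nabla S_k(0)\|\le\Lambda_kR$ for all $k$. This holds if each $S_k$ has a minimizer of norm at most $R$. Let $\theta^*$ be the unique minimizer of $\mathcal L_0$ in $U_T$.

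**Definition 2.** $\mathsf N(w,\kappa,\varepsilon)$ is the least number of rounds in which a randomized method finds $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\varepsilon R$, with probability at least $1/2$, on every such instance. The method knows $w,\kappa,\varepsilon,R$ and the $\Lambda_k$. Its number of passes may be arbitrarily large, but must be bounded independently of the dimension. $\mathsf N_{\rm sc}$ is the same quantity for scalarization methods.

### 4.2. Condition Number and Dominance

With $w_{T+1}=0$, summation by parts gives
$$\mathcal L_0=\sum_k(w_k-w_{k+1})\Lambda_k\,f_k,\qquad f_k=S_k/\Lambda_k .$$
We drop the terms with zero coefficient, renumber $f_k,U_k,Q_k,P_k$, and normalize. The objective becomes
$$F=\sum_{k=1}^mc_kf_k,\qquad c_k>0,\qquad\sum_kc_k=1,$$
where $m\le T$ is the number of distinct weights. Each $f_k$ is $1$-smooth and $(1/\kappa)$-strongly convex on $U_k$, and its gradient costs one pass. Our methods stay in $U_m$, so in their analysis we take $U_m=\mathbb R^n$.

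Define
$$s_k=\sum_{l\ge k}c_l,\qquad b_1=1,\qquad b_j=\frac1{s_j}-\frac1{s_{j-1}}\ \ (j\ge2),\qquad\rho_k=\frac{s_{k+1}}{s_k}. \tag{1}$$
Each $1/\rho_k$ with $k<m$ is at most the corresponding ratio of consecutive weights. Indeed, before renumbering and normalization we have $s_{k+1}\ge\Lambda_kw_{k+1}$, so $s_k/s_{k+1}\le w_k/w_{k+1}$.

The natural metric for $F$ is $M=\sum_kc_kQ_k=\sum_ks_k(Q_k-Q_{k-1})$. In this metric, $F$ has condition number at most $\kappa$ for all weights. Since $\sum_{j\le k}b_j=1/s_k$,
$$M^{-1}=\sum_jb_jP_{j-1},\qquad M^{-1}\nabla F=\sum_jP_{j-1}\sum_{k\ge j}b_jc_k\nabla f_k. \tag{2}$$
This aligned gradient vanishes only at $\theta^*$, and its coefficients $b_jc_k$ all lie in $[0,1]$.

Two difficulties remain. First, the projectors are unknown, and a small error in projecting a light task can badly disturb a heavy one. Second, converting an error bound in the metric $M$ into a Euclidean one costs a power of $W$.

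## 5. Nested-MTL

### 5.1. Lifting

We write the parameter as a sum $z_1+\dots+z_m$ and let $f_k$ see only $\sigma_kz=z_1+\dots+z_k$. An error in a light block is then invisible to the heavier terms. On the subspace
$$\mathcal V=\{z\in(\mathbb R^n)^m: z_j\perp U_{j-1}\text{ for all }j\},$$
nothing is lost, because $Q_k\sigma_kz=Q_k\sigma_mz$ there. The lifted form of (2), before projection, is
$$\mathcal G(z)_j=\sum_{k\ge j}b_jc_k\nabla f_k(\sigma_kz).$$

We also use a copy of this field in which large gaps between weights are capped. Set
$$\lambda=\frac1{16\kappa},\qquad\gamma=(\lambda/8)^4,\qquad\hat s_1=1,\qquad\hat s_{k+1}=\hat s_k\max\{\rho_k,\gamma\}\quad(k<m).$$
Let $\hat s_{m+1}=0$ and $\hat c_k=\hat s_k-\hat s_{k+1}$. Define $\hat b_j$, $\hat\rho_k$ and $\hat{\mathcal G}$ from these as before. The capped field serves as a model for computing corrections, while the true field $\mathcal G$ determines the limit. Evaluating either takes one round of $m$ passes.

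### 5.2. Approximate Alignment

We replace the projection onto $\mathcal V$ by a nonlinear map $\Pi$. It leaves the block $z_1$ unchanged. For each $j\ge2$, in parallel, it runs $\lceil32\sqrt\kappa\rceil$ steps of Nesterov's method on
$$y\mapsto f_{j-1}(y)-\langle\nabla f_{j-1}(0),y\rangle,$$
starting from $z_j$. This reduces the distance to $\mathcal V$ by a constant factor only. The method compensates by applying $\Pi$ to running estimates, so that new projection errors are driven by gradient *differences*.

**Algorithm 1** (Nested-MTL). Let $N=\lceil600\sqrt\kappa\rceil$ and $E=\lceil\log_2(4\kappa/(\varepsilon\sqrt{\hat s_m}))\rceil$. Let $a_t=2t+1$, $A_t=(t+1)^2$ and $\eta=1/24$. Start from $z=0$ and $r=\mathcal G(0)$, and repeat the following epoch $E$ times.

1. Define $g(x)=\frac15\big(r+\hat{\mathcal G}(x)-\hat{\mathcal G}(z)+\lambda(x-z)\big)$.
2. Set $x_0=u_0=z$ and $h_0=g(x_0)$. For $t=1,\dots,N$, compute
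$$\begin{aligned}
v_t&=u_{t-1}-\eta a_th_{t-1},\\
x_t&=\Pi\big((A_{t-1}x_{t-1}+a_tv_t)/A_t\big),\\
h_t&=\Pi\big(h_{t-1}+g(x_t)-g(x_{t-1})\big),\\
u_t&=\Pi(u_{t-1}-\eta a_th_t).
\end{aligned}\tag{3}$$
3. Set $r\leftarrow\Pi\big(r+\mathcal G(x_N)-\mathcal G(z)\big)$, and then $z\leftarrow x_N$.

Return $\hat\theta=\sigma_mz$.

### 5.3. Convergence Analysis

Throughout, implicit constants and $c>0$ are absolute. Proofs are in the appendices.

**Theorem 1.** *Let $\kappa\ge2$ and $0<\varepsilon<1$. For any weights, Algorithm 1 returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\varepsilon R$ after*
$$O\big(\kappa\,(\tau\log\kappa+\log\tfrac1\varepsilon)\big)$$
*rounds of at most $m$ passes each. Accelerated scalarization reaches the same accuracy in $O(\sqrt{\kappa W}\log(\kappa W/\varepsilon))$ passes.*

The theorem has a simple consequence for nonconvex models whose shared encoder has a Jacobian of full row rank. As in the variant Aligned-MTL-UB of [1], alignment then takes place in the space of representations.

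**Corollary 1.** *Let $\mathcal L_i=\ell_i\circ H$, where $H(0)=0$ and the heads $\ell_i$ satisfy the assumptions of Section 4.1, with weighted optimum $h^*$. Suppose the Jacobian $J$ of $H$ is $\beta$-Lipschitz and $\chi^{-2}I\preceq JJ^\top\preceq I$ everywhere. Then a point with $\|H(\theta)-h^*\|\le2\varepsilon R$ can be found by running Algorithm 1 on the heads and making*
$$O\big(\chi^2\,(1+\beta R'+\log(R'/(\varepsilon R)))\big)$$
*passes through the encoder, where $R'=\|h^*\|+\varepsilon R$.*

## 6. Lower Bounds

In this section, $\kappa\ge10^4$ and $0<\varepsilon\le1/\kappa$.

### 6.1. Arbitrary Methods

**Theorem 2.** *For every $T$ and every weight vector $w$,*
$$\mathsf N(w,\kappa,\varepsilon)=\Theta\Big(\sqrt{\kappa\min\{\kappa,W\}}\;\big(\tau\log\kappa+\log\tfrac1\varepsilon\big)\Big).$$
*The lower bound holds already for quadratic tasks with $\|\theta^*\|\le R$.*

Dominance thus has two separate costs. As $W$ grows from $1$ to $\kappa$, the price of one digit of accuracy rises from $\sqrt\kappa$ to $\kappa$ rounds, and then it stops rising. Each further level only adds $\Theta(\log\kappa)$ digits. These digits are needed because a light task can magnify the error left in a heavier one.

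### 6.2. Scalarization

For scalarization, the costs of the levels multiply.

**Theorem 3** (cf. [8]). *Let $v_1>\dots>v_q$ be some of the weights, with $g_\ell:=v_\ell/(\kappa v_{\ell+1})\ge100$ for $\ell<q$. Put $g_q=1/\varepsilon$. Then*
$$\mathsf N_{\rm sc}(w,\kappa,\varepsilon)>\prod_{\ell=1}^q\big\lfloor\tfrac14\sqrt\kappa\log g_\ell\big\rfloor .$$

**Corollary 2.** *If $W\le100\kappa$, then $\mathsf N_{\rm sc}=\Theta(\mathsf N)$. If $W>100\kappa$, then with $q=\max\{2,\lceil\tau/2\rceil\}$,*
$$\frac{\mathsf N_{\rm sc}}{\mathsf N}\ \ge\ \frac c\tau\Big(\frac{\sqrt\kappa}5\Big)^{q-2}\log\frac W\kappa\ \ge\ \frac c4\log\frac W\kappa .$$

For example, take $w_i=\kappa^{-2i}$ and $\varepsilon=1/\kappa$. Nested-MTL makes $O(T^2\kappa\log\kappa)$ passes in total. By Theorem 3, every scalarization method needs more than $\kappa^{T/2}$ rounds.

## 7. Discussion

Our bounds are tight for rounds. They determine the total number of passes only up to the factor $m\le T$, and we leave this gap open.

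We assume exact gradients, known constants and fixed subspaces $U_k$. General neural networks are not covered beyond Corollary 1. The numerical constants are not optimized, and we make no empirical claims. The threshold $W\approx\kappa$ is consistent with the reported success of scalarization [2, 3], and with the large gains in [1] on a benchmark with very unequal loss scales. Whether it explains those observations remains to be tested.

## 8. Conclusion

We showed that dominance can be removed without changing the prescribed trade-off, and we determined the cost of doing so for every weight vector. The governing quantity is the condition number of the unweighted tasks. While the weight ratio stays below it, scalarization is optimal. Above it, nested alignment is optimal, and its advantage grows exponentially with the number of levels.

## A. Convergence Analysis

**Synopsis.** Lemmas 1–3 show that the lifted problem is well conditioned, uniformly in the weights and the number of tasks. Lemmas 4 and 5 show that projections of constant accuracy suffice for acceleration. We then prove that each epoch halves a bound on the error.

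We use two standard facts about a convex $1$-smooth function $f$. First, the iterates of Nesterov's method lie in $y_0$ plus the span of the gradients, and for every minimizer $y^*$ [20, Thm. 4.4],
$$f(y_t)-f(y^*)\le2\|y_0-y^*\|^2/(t+1)^2. \tag{4}$$
Second [21, Thm. 2.1.5],
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2. \tag{5}$$

We equip $(\mathbb R^n)^m$ with the inner product
$$\langle z,z'\rangle=\sum_j\langle z_j,z'_j\rangle/\hat b_j .$$
All norms and gradients of lifted quantities refer to it. Then $\hat{\mathcal G}$ is the gradient of the convex function $\hat F(z)=\sum_k\hat c_kf_k(\sigma_kz)$. The orthogonal projector onto $\mathcal V$ is $(\mathbf Pz)_j=P_{j-1}z_j$. We put $\mathbf Q=I-\mathbf P$ and $\Delta=\mathcal G-\hat{\mathcal G}$.

**Lemma 1.** *For $0\le a<\frac12$, the matrix $K^{(a)}_{jk}=\sqrt{\hat b_j\hat c_k}\,(\hat s_j/\hat s_k)^a\,\mathbf 1_{j\le k}$ has spectral norm at most $1/(\frac12-a)$.*

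*Proof.* The function $t^{-a-1/2}$ is decreasing, so comparison with Riemann sums gives
$$\sum_{j\le k}\hat b_j\hat s_j^{\,a+1/2}\le\int_0^{1/\hat s_k}t^{-a-1/2}dt=\frac{\hat s_k^{\,a-1/2}}{\frac12-a},\qquad
\sum_{k\ge j}\hat c_k\hat s_k^{-a-1/2}\le\int_0^{\hat s_j}t^{-a-1/2}dt=\frac{\hat s_j^{\,1/2-a}}{\frac12-a}.$$
Let $p_j=\sqrt{\hat b_j\hat s_j}$ and $q_k=\sqrt{\hat c_k/\hat s_k}$. The two bounds say that $K^{(a)\top}p\le q/(\frac12-a)$ and $K^{(a)}q\le p/(\frac12-a)$ entrywise. The Schur test completes the proof. ∎

**Lemma 2.** *The field $\hat{\mathcal G}$ is $4$-Lipschitz, $\Delta$ is $\lambda$-Lipschitz, and $\|\mathcal G(0)\|\le3R$.*

*Proof.* Put $\rho_0=\hat\rho_0=0$, and note that $\rho_m=\hat\rho_m=0$. For $j\le k$,
$$\frac{b_jc_k}{\hat b_j\hat c_k}=\frac{(1-\rho_{j-1})(1-\rho_k)}{(1-\hat\rho_{j-1})(1-\hat\rho_k)}\prod_{l=j}^{k-1}\frac{\rho_l}{\hat\rho_l}.$$
The first factor lies in $[1,1+3\gamma]$. The product equals $1$ unless one of its ratios was capped. In that case it lies in $(0,1)$, and $\hat s_j/\hat s_k\ge1/\gamma$. Since $3\gamma\le\gamma^{1/4}$, in both cases
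$$|b_jc_k-\hat b_j\hat c_k|\le\gamma^{1/4}(\hat s_j/\hat s_k)^{1/4}\,\hat b_j\hat c_k. \tag{6}$$

Let $\delta_k=\sqrt{\hat c_k}\,\|\nabla f_k(\sigma_kz)-\nabla f_k(\sigma_kz')\|$. By smoothness,
$$\delta_k\le\sum_jK^{(0)}_{jk}\|z_j-z'_j\|/\sqrt{\hat b_j},$$
so Lemma 1 gives $\|\delta\|\le2\|z-z'\|$. By the triangle inequality in each block, Lemma 1 and (6),
$$\|\hat{\mathcal G}(z)-\hat{\mathcal G}(z')\|\le\|K^{(0)}\delta\|\le2\|\delta\|,\qquad\|\Delta(z)-\Delta(z')\|\le\gamma^{1/4}\|K^{(1/4)}\delta\|\le\tfrac\lambda2\|\delta\|.$$
This proves the Lipschitz bounds. The same two estimates with $\delta_k=\sqrt{\hat c_k}\|\nabla f_k(0)\|$, for which $\|\delta\|\le R$, give $\|\mathcal G(0)\|\le(2+\lambda/2)R$. ∎

**Lemma 3.** *Let $Z^*=\{z\in\mathcal V:\sigma_mz=\theta^*\}$. For $z^*\in Z^*$ and $z\in\mathcal V$,*
$$\mathbf P\mathcal G(z^*)=0,\qquad\langle\hat{\mathcal G}(z)-\hat{\mathcal G}(z^*),z-z^*\rangle\ge\operatorname{dist}(z,Z^*)^2/\kappa .$$

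*Proof.* We have $\nabla f_k(\sigma_kz^*)=\nabla f_k(\theta^*)$, and $P_{j-1}\nabla f_k=0$ for $k<j$. Hence $(\mathbf P\mathcal G(z^*))_j=b_jP_{j-1}\nabla F(\theta^*)=0$.

Let $e=\sigma_mz-\theta^*$ and $\hat M=\sum_k\hat c_kQ_k$. The inner product in the statement equals
$$\sum_k\hat c_k\langle\nabla f_k(\theta^*+e)-\nabla f_k(\theta^*),Q_ke\rangle\ge e^\top\hat Me/\kappa .$$
Define $y\in\mathcal V$ by $y_j=\hat b_jP_{j-1}\hat Me$. Identity (2), applied to the capped weights, gives $\sigma_my=e$ and $\|y\|^2=e^\top\hat Me$. Thus $z-y\in Z^*$, and the claim follows. ∎

**Lemma 4.** *For every $z$, we have $\mathbf P\Pi(z)=\mathbf Pz$ and $\|\mathbf Q\Pi(z)\|\le\|\mathbf Qz\|/16$.*

*Proof.* The function minimized in block $j\ge2$ has its gradients in $U_{j-1}$, so $P_{j-1}z_j$ is preserved. Its set of minimizers is $U_{j-1}^\perp$, and at $y$ it exceeds its minimum by at least $\|Q_{j-1}y\|^2/(2\kappa)$. By (4) with $y^*=P_{j-1}z_j$,
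$$\|Q_{j-1}y_t\|\le2\sqrt\kappa\,\|Q_{j-1}z_j\|/(t+1).$$
Take $t=\lceil32\sqrt\kappa\rceil$. ∎

**Lemma 5.** *Let $\phi$ be $1$-smooth and $\nu$-strongly convex on the lifted space, and let $z^+$ minimize it over $\mathcal V$. Run (3) with $g=\nabla\phi$, $u_0=x_0$ and $h_0=g(x_0)$. Then*
$$\|x_N-z^+\|\le\frac{\sqrt{30/\nu}}{N+1}\,\varrho,\qquad\varrho=\max\{\|x_0-z^+\|,\ \|\mathbf Qg(x_0)\|\}.$$

*Proof.* Write $g_t=g(x_t)$, $p_t=\mathbf Pg_t$, $y_t=\mathbf Px_t$ and $d_t=\|g_t-g_{t-1}\|$. By Lemma 4 and induction, $\mathbf Ph_t=p_t$. For $t\ge1$ we have $A_t=A_{t-1}+a_t\le4A_{t-1}$ and $a_t^2\le9A_{t-1}$.

*Projection errors.* Let
$$e_t=\max\{\|\mathbf Qh_t\|,\ \|\mathbf Qu_t\|/(t+1),\ \|\mathbf Qx_t\|\}.$$
By Lemma 4 and $a_t\le2(t+1)$, these three quantities are at most $(e_{t-1}+d_t)/16$, $(e_{t-1}+2\eta\|\mathbf Qh_t\|)/16$ and $(3+4\eta)e_{t-1}/16$, respectively. Hence $e_t\le e_{t-1}/4+d_t/16$, and
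$$2A_te_t^2\le A_{t-1}\big(e_{t-1}^2+\tfrac1{16}d_t^2\big). \tag{7}$$

*Function values.* Put $\psi_t=\phi(x_t)-\langle g_t,\mathbf Qx_t\rangle-\phi(z^+)$. Convexity gives $\psi_t\le\langle p_t,y_t-z^+\rangle$. Inequality (5) gives
$$\begin{aligned}
\psi_t-\psi_{t-1}&\le\langle p_t,y_t-y_{t-1}\rangle-\langle g_t-g_{t-1},\mathbf Qx_{t-1}\rangle-\tfrac12d_t^2\\
&\le\langle p_t,y_t-y_{t-1}\rangle+e_{t-1}^2-\tfrac14d_t^2 .
\end{aligned}$$
Multiply these two bounds by $a_t$ and $A_{t-1}$ and add them. Since $A_ty_t=A_{t-1}y_{t-1}+a_t\mathbf Pv_t$,
$$A_t\psi_t-A_{t-1}\psi_{t-1}\le a_t\langle p_t,\mathbf Pv_t-z^+\rangle+A_{t-1}\big(e_{t-1}^2-\tfrac14d_t^2\big). \tag{8}$$

*The linear term.* We have $\mathbf Pu_t=\mathbf Pu_{t-1}-\eta a_tp_t$ and $\mathbf Pv_t=\mathbf Pu_t+\eta a_t(p_t-p_{t-1})$. With $B_t=\|\mathbf Pu_t-z^+\|^2/(2\eta)$,
$$\begin{aligned}
a_t\langle p_t,\mathbf Pv_t-z^+\rangle&=B_{t-1}-B_t+\eta a_t^2\big(\langle p_t,p_t-p_{t-1}\rangle-\tfrac12\|p_t\|^2\big)\\
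&\le B_{t-1}-B_t+\tfrac\eta2a_t^2d_t^2\ \le\ B_{t-1}-B_t+\tfrac3{16}A_{t-1}d_t^2 .
\end{aligned}\tag{9}$$

Together, (7)–(9) show that $\mathcal E_t=A_t\psi_t+B_t+2A_te_t^2$ is nonincreasing. Since $\mathbf Pg(z^+)=0$, we have $\|p_0\|\le\varrho$. Also $e_0\le\varrho$, so $\mathcal E_0\le(1+12+2)\varrho^2$.

Smoothness gives $\phi(y_N)-\phi(z^+)\le\psi_N+\frac12e_N^2$. Therefore
$$\frac{15\varrho^2}{A_N}\ge\frac\nu2\|y_N-z^+\|^2+\frac32\|\mathbf Qx_N\|^2\ge\frac\nu2\|x_N-z^+\|^2.\qquad∎$$

**Proof of Theorem 1.** We show that the invariant
$$\operatorname{dist}(z,Z^*)\le D,\qquad\mathbf Pr=\mathbf P\mathcal G(z),\qquad\|\mathbf Qr\|\le15D \tag{10}$$
holds initially with $D=4\kappa R$, and that each epoch halves $D$.

*Initialization.* Let $z^*$ be the point of $Z^*$ nearest to $0$. By Lemmas 2 and 3,
$$(1/\kappa-\lambda)\|z^*\|^2\le\langle\mathcal G(z^*)-\mathcal G(0),z^*\rangle=-\langle\mathcal G(0),z^*\rangle\le3R\|z^*\| .$$
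Hence $\|z^*\|\le4\kappa R$. Since $\|r\|\le3R$, (10) holds.

*One epoch.* The field $g$ is the gradient of
$$\phi(x)=\tfrac15\big(\hat F(x)+\langle r-\hat{\mathcal G}(z),x\rangle+\tfrac\lambda2\|x-z\|^2\big),$$
which is $1$-smooth and $1/(80\kappa)$-strongly convex. Let $z^+$ minimize $\phi$ over $\mathcal V$. Let $z^*\in Z^*$ be nearest to $z$, and put $e=z^+-z^*\in\mathcal V$. By (10) and Lemma 3,
$$\mathbf P\big[\hat{\mathcal G}(z^+)+\Delta(z)+\lambda(z^+-z)\big]=0,\qquad\mathbf P\big[\hat{\mathcal G}(z^*)+\Delta(z^*)\big]=0 .$$
Subtract these equations and take the inner product with $e$. Lemmas 2 and 3 give
$$\frac{\operatorname{dist}(z^+,Z^*)^2}\kappa+\lambda\|e\|^2\le\langle\lambda(z-z^*)-\Delta(z)+\Delta(z^*),e\rangle\le2\lambda D\|e\| .$$
It follows that $\|e\|\le2D$ and $\operatorname{dist}(z^+,Z^*)\le\sqrt{\kappa\lambda}\,D=D/4$.

Now $\|z-z^+\|\le3D$ and $\|\mathbf Qg(z)\|=\|\mathbf Qr\|/5\le3D$. Lemma 5 yields
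$$\|x_N-z^+\|\le3D\sqrt{2400\kappa}/N\le D/4 .$$
Thus $\operatorname{dist}(x_N,Z^*)\le D/2$ and $\|x_N-z\|\le4D$. By Lemma 4, the new $r$ satisfies $\mathbf Pr=\mathbf P\mathcal G(x_N)$. Since $\mathcal G$ is $5$-Lipschitz, it also satisfies $\|\mathbf Qr\|\le(15D+20D)/16\le15D/2$. This proves (10) with $D/2$.

*Output and cost.* By Cauchy–Schwarz and $\sum_j\hat b_j=1/\hat s_m$,
$$\|\sigma_mz-\theta^*\|\le\operatorname{dist}(z,Z^*)/\sqrt{\hat s_m},$$
which is at most $\varepsilon R$ after $E$ epochs. Within each level, the ratios of consecutive weights have product at most $\kappa$. Each of the $\tau-1$ gaps between levels contributes at most $1/\gamma$ after capping. Hence $1/\hat s_m\le(\kappa/\gamma)^\tau$, and $E=O(\tau\log\kappa+\log\frac1\varepsilon)$. An epoch has $O(\sqrt\kappa)$ iterations of $O(\sqrt\kappa)$ rounds each.

*Scalarization.* Since $M\succeq s_mI\succeq I/W$, the function $F$ is $1/(\kappa W)$-strongly convex. It is $1$-smooth, and $\|\theta^*\|\le\kappa WR$. By (4), each run of $\lceil4\sqrt{\kappa W}\rceil$ steps of Nesterov's method halves the distance to $\theta^*$. Restarting gives the stated bound. ∎

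**Proof of Corollary 1.** Algorithm 1 gives $\hat h$ with $\|\hat h-h^*\|\le\varepsilon R$. Starting from $\theta=0$, put $\xi=H(\theta)-\hat h$ and update
$$\theta\leftarrow\theta-\alpha J^\top\xi,\qquad\alpha=\min\{1,\ 1/(2\beta\|\xi\|)\}.$$
Since $\|\xi-\alpha JJ^\top\xi\|^2\le\|\xi\|^2-\alpha\|J^\top\xi\|^2$, the new residual has norm at most
$$\|\xi\|-\frac{\alpha\|J^\top\xi\|^2}{2\|\xi\|}+\frac\beta2\alpha^2\|J^\top\xi\|^2\le\Big(1-\frac\alpha{4\chi^2}\Big)\|\xi\| .$$
Each step therefore reduces $\|\xi\|$ either by $1/(8\beta\chi^2)$ or by the factor $1-1/(4\chi^2)$. Initially $\|\xi\|\le R'$, and we stop once $\|\xi\|\le\varepsilon R$. ∎

## B. Lower Bounds

**Synopsis.** Lemma 6 reduces both lower bounds to constructing a long tridiagonal problem whose optimum has a large last coordinate. Notation introduced in each subsection is local to it.

**Lemma 6.** *Let $\mathcal L_i(x)=\frac12x^\top H_ix-\beta_i^\top x$ be an instance on $\mathbb R^d$ with $R=1$, whose unique optimum satisfies $|x^*_d|\ge2\varepsilon$. Suppose that, for every $\alpha$ the method may use, $\sum_i\alpha_iH_i$ is tridiagonal and $\sum_i\alpha_i\beta_i\in\mathbb Re_1$. Then the method needs at least $d$ rounds to succeed on all instances with the same constants.*

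*Proof.* Suppose the method makes at most $J$ passes in $d-1$ rounds. Put $n=4d(J+1)$. On matrices $X\in\mathbb R^{d\times n}$, consider the tasks
$$\tfrac12\operatorname{tr}(X^\top H_iX)-\beta_i^\top Xe_1 .$$
They have the same constants, and their optimum is $x^*e_1^\top$. We present them in coordinates $X=O\theta$, where $O$ is a Haar-random isometry.

Fix the method's random bits, and reveal $O$ only as needed. Conditionally on its restriction to the revealed subspace, $O$ is a Haar isometry between the orthogonal complements. The image of a new query direction can therefore be generated by projecting a fresh Gaussian matrix off the revealed image and normalizing. To answer a query, we compute the gradient in $X$-coordinates and reveal its preimage. Function values require no further information. We treat the output as one more query, so at most $J+1$ Gaussian matrices are used. Sample them in advance, and let $Y\subset\mathbb R^n$ be the span of their rows.

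Let $\mathcal K_t$ be the space of matrices whose first $t$ rows lie in $Y+\mathbb Re_1$ and whose other rows lie in $Y$. After $t$ rounds, the revealed image lies in $\mathcal K_t$. Indeed, revealing all queries of the next round keeps it in $\mathcal K_t$, and their gradients lie in $\mathcal K_{t+1}$ by tridiagonality.

The last row of the output thus lies in $Y$, and the error is at least $|x_d^*|\operatorname{dist}(e_1,Y)$. The squared norm of the projection of $e_1$ onto $Y$ has mean $1/4$. By Markov's inequality, $\operatorname{dist}(e_1,Y)>1/2$ with probability at least $2/3$. Averaging over the random bits, some fixed $O$ makes the method fail with probability at least $2/3$. ∎

### B.1. Proof of Theorem 2

The upper bound follows from Theorem 1, using scalarization when $W\le\kappa$.

For the lower bound, normalize $w_1=1$. Let $j=T$ if $\tau=1$, and $j=i_2$ otherwise. Then $\rho:=w_j\le1/\min\{\kappa,W\}$. Set
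$$\mu=\frac8\kappa,\qquad p=\Big\lfloor\frac1{6\sqrt\mu}\Big\rfloor,\qquad q=\max\{\tau-2,0\},$$
$$\nu=2\sqrt{\mu(\rho p^2+1)},\qquad B=\Big\lfloor\frac{\log(\kappa^q/\varepsilon)}{8\nu}\Big\rfloor .$$
Our assumptions give $p\ge1/(12\sqrt\mu)$, $\nu\le1/2$ and $B\ge1$.

*The instance.* Take a path consisting of node $0$ followed by $B$ segments. Each segment has $p+1$ nodes, joined by $p$ *inner* edges. A *link* edge joins its first node to the preceding node. Node $0$ and both ends of each segment have mass $m_v=p$, and all other nodes have mass $1$.

The variables are $x_v=\sqrt{m_v}\,u_v$, in path order, followed by $y_1,\dots,y_q$. We write $y_0$ for the last $x$-variable. Define
$$\mathcal A=\tfrac12\sum_{\rm inner}(u_v-u_{v+1})^2,\qquad\mathcal B=\tfrac p2\sum_{\rm link}(u_v-u_{v+1})^2+\tfrac\mu2\|x\|^2-\beta x_0,$$
$$\mathcal C_\ell=\tfrac12(y_{\ell-1}-\sqrt\mu\,y_\ell)^2+\tfrac\mu2y_\ell^2\qquad(1\le\ell\le q).$$
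Starting from zero losses, add $\mathcal A$ to task $1$, $\mathcal B$ to task $j$, and $\mathcal C_\ell$ to task $i_{\ell+2}$. Choose $\beta>0$ so that the optimum has norm $1$. All Hessians are tridiagonal, and the only linear term is in the first variable.

*Condition number.* The edge terms have Hessian at most $4I$. The coupling terms of the $\mathcal C_\ell$ have Hessian at most $(1+\sqrt\mu)^2I\preceq2I$. So every $S_k$ is $8$-smooth.

On a segment with first node $v_0$, Cauchy–Schwarz gives
$$\sum_vm_v(u_v-u_{v_0})^2\le3p^2\sum_{\rm inner}(u_v-u_{v+1})^2 .$$
The nonzero eigenvalues of $\nabla^2\mathcal A$ are therefore at least $1/(3p^2)\ge\mu$. Every $S_k$ with $k\ge j$ is $\mu$-strongly convex in the variables it involves. Hence Definition 1 holds with $\Lambda_k=8$.

*Growth across levels.* From now on, the variables denote the optimum. Let $\omega_\ell$ be the weight of $\mathcal C_\ell$, and let $\omega_0=\rho$. Minimizing $\sum_{l\ge\ell}\omega_l\mathcal C_l$ over $y_\ell,\dots,y_q$ leaves a term $\frac12k_\ell y_{\ell-1}^2$. Comparing with $y_\ell=\dots=y_q=0$ shows that
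$$0\le k_\ell\le\omega_\ell\le\mu\omega_{\ell-1}.$$
With $k_{q+1}=0$, optimality in $y_\ell$ gives
$$y_\ell=\frac{\sqrt\mu\,\omega_\ell}{2\mu\omega_\ell+k_{\ell+1}}\,y_{\ell-1},\qquad\frac{\sqrt\mu\,\omega_\ell}{2\mu\omega_\ell+k_{\ell+1}}\ge\frac1{3\sqrt\mu}\ge\kappa^{1/4}. \tag{11}$$

*Decay along the path.* The vector $x$ minimizes $\mathcal A+\rho\mathcal B+\frac12k_1y_0^2$. View the path as an electrical network, with conductance $1$ on inner edges and $\rho p$ on links. Let $I_v$ be the current entering node $v$, that is, the conductance times $u_{v-1}-u_v$.

For $v\ge1$, optimality reads $I_v=I_{v+1}+\pi_vu_v$, with no current leaving the last node. Here $\pi_v=\rho\mu m_v$, with an extra $k_1p\le\rho\mu p$ at the last node. At node $0$, optimality reads $\beta=x_0-x_1+\mu x_0$. Solving backward shows that all $u_v$, all $I_v$ and $\beta$ are positive multiples of $y_0$. So they are all positive, and $u_v$ and $I_v$ decrease along the path.

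In particular, $\beta\le2x_0\le2$, so $R=1$ is admissible. Taking the inner product of the optimality equations with $x$ gives $\mu\|x\|^2\le\beta x_0$. Hence $\|x\|\le\sqrt\kappa\,x_0$.

A segment together with its link has resistance $\mathsf r=p+1/(\rho p)$, and its $\pi_v$ sum to at most $\mathsf k=4p\rho\mu$. Note that $\mathsf{rk}=\nu^2$. Let $u,I$ be the potential and outgoing current at the last node of the segment. Let $u',I'$ be those at the node preceding the segment. By monotonicity,
$$u'\le u+\mathsf rI',\qquad I'\le I+\mathsf ku'.$$
Thus $\zeta=u+\sqrt{\mathsf r/\mathsf k}\,I$ satisfies $\zeta'\le\zeta+\nu\zeta'$, and so $\zeta'\le e^{2\nu}\zeta$. Both ends of the path have mass $p$, so iterating gives
$$x_0\le e^{2\nu B}y_0\le(\kappa^q/\varepsilon)^{1/4}y_0\le\varepsilon^{-1/4}y_q,$$
where the last step uses (11).

*Conclusion.* By (11), $\|(y_1,\dots,y_q)\|\le2y_q$. Using $\varepsilon\le1/\kappa\le10^{-4}$,
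$$1\le\|x\|+2y_q\le(\sqrt\kappa\,\varepsilon^{-1/4}+2)y_q\le(\varepsilon^{-3/4}+2)y_q\le\frac{y_q}{2\varepsilon}.$$
Lemma 6 applies and gives
$$\mathsf N\ge Bp\ge\frac p{16\nu}\log\frac{\kappa^q}\varepsilon .$$
Since $p^{-2}\le144\mu$,
$$\frac p\nu=\frac1{2\sqrt{\mu(\rho+p^{-2})}}\ge c\sqrt{\kappa\min\{\kappa,W\}}.$$
Finally, $q\ge\tau-2$ and $\varepsilon\le1/\kappa$ imply $\log(\kappa^q/\varepsilon)\ge\frac13(\tau\log\kappa+\log\frac1\varepsilon)$. ∎

### B.2. Proof of Theorem 3

We use the classical device of composing Chebyshev polynomials. Let $n_\ell=\lfloor\frac14\sqrt\kappa\log g_\ell\rfloor$ and $J_\ell=[v_\ell/\kappa,v_\ell/2]$. Let $C_\ell$ be the Chebyshev polynomial of degree $n_\ell$ on $J_\ell$, normalized by $C_\ell(0)=1$. It takes alternating values $\pm\delta_\ell$ at $n_\ell+1$ points of $J_\ell$. The formula $\cosh(n\operatorname{arcosh}x)$ for Chebyshev polynomials gives
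$$\delta_\ell\ge\Big(\frac{\sqrt{\kappa/2}-1}{\sqrt{\kappa/2}+1}\Big)^{n_\ell}\ge e^{-3n_\ell/\sqrt\kappa}\ge g_\ell^{-3/4},\qquad|C_\ell'(0)|\le\frac{n_\ell\sqrt{2\kappa}}{v_\ell}.$$

For $\ell<q$, put $\psi_\ell(t)=tC_\ell(t)$, and let $0<y\le v_{\ell+1}$. At the alternation points, $|\psi_\ell|\ge v_{\ell+1}g_\ell^{1/4}>y$. So $y$ has $n_\ell$ distinct preimages in $J_\ell$.

To the left of $J_\ell$, the polynomial $C_\ell$ is convex and decreasing. Since $g_\ell\ge100$, the derivative bound gives
$$1-\frac t{60v_{\ell+1}}\le C_\ell(t)\le1\qquad\text{on }[0,2v_{\ell+1}].$$
The remaining preimage of $y$ therefore lies in $[y,\ y(1+y/(10v_{\ell+1}))]$.

Consider $\Psi=C_q\circ\psi_{q-1}\circ\dots\circ\psi_1$. It satisfies $\Psi(0)=1$ and has degree $N\ge\prod_\ell n_\ell$. Each preimage of a value in $[-\delta_q,\delta_q]$ arises from a point of some $J_\ell$ by repeatedly taking the remaining preimage. This multiplies the point by a factor between $1$ and $\prod_{j\le\ell}(1+v_\ell/(10v_j))<2$. Thus all these preimages lie in
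$$\Sigma=\bigcup_\ell[v_\ell/\kappa,\ v_\ell].$$
Moreover, each value in $(-\delta_q,\delta_q)$ has $N$ distinct real preimages. So $\Psi$ has $N$ simple real roots and no critical value in that interval. Consequently, it takes alternating values $\pm\delta_q$ at some points $t_0<\dots<t_N$ of $\Sigma$.

Lagrange interpolation gives numbers $\lambda_j$ of alternating signs such that $P(0)=\sum_j\lambda_jP(t_j)$ whenever $\deg P\le N$. Taking $P=\Psi$ shows that $\delta_q\sum_j|\lambda_j|=1$. Let $H=\operatorname{diag}(t_j)$ and $x^*_j=\sqrt{\delta_q|\lambda_j|}$, so that $\|x^*\|=1$. If $\deg P\le N$ and $P(0)=1$, Cauchy–Schwarz gives
$$\|P(H)x^*\|\ge\delta_q\sum_j|\lambda_j||P(t_j)|\ge\delta_q\ge2\varepsilon. \tag{12}$$

Give a task of weight $v_\ell$ the loss $\frac12\sum_j(t_j/v_\ell)(x_j-x_j^*)^2$, summed over $t_j\in[v_\ell/\kappa,v_\ell]$. Let the other losses be zero. Definition 1 holds with $\Lambda_k=1$, and $R=1$ is admissible. The weighted loss has Hessian $H$ and linear term $-\langle Hx^*,x\rangle$.

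Orthonormalize $Hx^*,\dots,H^{N+1}x^*$. In this basis, $H$ is tridiagonal and $Hx^*\in\mathbb Re_1$. The modulus of the last coordinate of $x^*$ is its distance to the span of $Hx^*,\dots,H^Nx^*$, which is at least $2\varepsilon$ by (12). Lemma 6 with $\alpha=w$ gives $\mathsf N_{\rm sc}\ge N+1$. ∎

### B.3. Proof of Corollary 2

For $W\le100\kappa$, compare the scalarization bound of Theorem 1 with Theorem 2.

Let $W>100\kappa$. Apply Theorem 3 with $v_\ell=w_{i_{2\ell-1}}$ for $\ell<q$, and $v_q=w_T$. If $q=2$, then $g_1=W/\kappa$. If $q\ge3$, every ratio $v_\ell/v_{\ell+1}$ exceeds $\kappa^2$, so
$$\prod_{\ell<q}\log g_\ell\ge\sum_{\ell<q}\log g_\ell\ge\tfrac12\log W .$$
In both cases,
$$\mathsf N_{\rm sc}\ge\tfrac12(\sqrt\kappa/5)^q\log(W/\kappa)\log(1/\varepsilon).$$
Theorem 1 gives $\mathsf N=O(\kappa\tau\log\frac1\varepsilon)$, and dividing proves the first inequality. The second follows from $\sqrt\kappa/5\ge20$ and $\tau\le2q$. ∎
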